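\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Stochastic Differential Inclusions driven by Maximal Monotone Operators
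with merely continuous diffusion coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic differential inclusions in $\R^d$ governed by an arbitrary
maximal monotone operator, whose domain may have empty interior. Garrido,
P\'erez-Aros and Staudigl proved well-posedness for a Lipschitz diffusion
coefficient and a continuous, one-sided Lipschitz drift perturbation. We show
that, wherever the noise is nondegenerate along the domain, existence and
uniqueness in law hold for a continuous diffusion coefficient, with no condition
on its modulus of continuity, and a locally bounded measurable perturbation. The
Stroock--Varadhan theorem thus survives the addition of any maximal monotone
drift. We also show that, if the operator has a zero and the perturbations are
integrable in time, almost every path is asymptotic to a single deterministic
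trajectory.
\end{abstract}

\section{Introduction}
Let $A\colon\R^d\rightrightarrows\R^d$ be maximal monotone. The evolution
\begin{equation}\label{det}
 -x'(t)\in A(x(t)),\qquad x(0)\in\cl\dom A,
\end{equation}
includes subgradient flows, projected dynamics and saddle-point flows. If the
operator is observed through a noisy and possibly biased oracle, one is led to
the stochastic differential inclusion (SDI)
\begin{equation}\label{SDI}
 dX_t\in-A(X_t)\,dt+F(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0\in\cl\dom A .
\end{equation}
The same model describes diffusions reflected in convex sets and particle systems
with singular repulsion.

The classical theory of \eqref{SDI} requires $\inte\dom A\neq\emptyset$
\cite{Cepa,PR,Rascanu}. Garrido, P\'erez-Aros and Staudigl
\cite[Theorem 3.2]{GPS} removed this requirement. They keep the usual conditions
on the coefficients: $\sigma$ is Lipschitz in $x$, and $F$ is continuous and
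one-sided Lipschitz in $x$. For $A=0$ much less is needed. By the theorem of
Stroock and Varadhan \cite{SV}, a bounded, continuous, nondegenerate covariance
and a bounded measurable drift determine a unique law.

Our main result, Theorem~\ref{main}, extends this to every maximal monotone
operator. The operator need not be a subdifferential, it may blow up at any rate
at the boundary of its domain, and the process may hit this boundary, including
its corners. Nondegeneracy is required only in the directions parallel to the
domain, and only where the coefficients are not already regular in the sense of
\cite{GPS}. The coefficients are deterministic and the conclusion is uniqueness in
law. Pathwise uniqueness is false in this generality, even for $A=0$.

Weak \emph{existence} for continuous coefficients is known
\cite{Tanaka,Zalinescu}, so the issue is uniqueness. Stroock and Varadhan
\cite{SV71} proved it for reflection in smooth domains. Measurable drifts with
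additive noise were treated, with pathwise uniqueness, by Yang and Zhang \cite{YZ}
for reflection in $C^3$ domains, and by Da Prato, Flandoli, R\"ockner and
Veretennikov \cite{DFRV} for a class of convex potentials in Hilbert space and
almost every initial point. The generalized couplings of Kulik and Scheutzow
\cite{KS} give weak uniqueness without analytic estimates, but need $\sigma$ to be
H\"older continuous with exponent above $1/2$. We know of no published uniqueness
theorem for a general $A$ and a merely continuous $\sigma$.

The classical proof freezes the covariance and sums a Neumann series, using
Calder\'on--Zygmund estimates. Such estimates are not available up to the boundary
for a general $A$. Monotonicity does give an $L^2$ bound on the Hessian of
solutions of the frozen Kolmogorov equation, but only along the frozen process. We
transfer it, as an $L^{3/2}$ bound, to all processes with nearby diffusion
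coefficients. An iteration over scales, in the spirit of Caffarelli \cite{Caf},
then shows that a thin boundary layer contributes nothing to the difference of two
solutions. We use the reflection coupling of Lindvall and Rogers \cite{LR}, and
couplings by change of measure of the kind introduced by Wang \cite{Wang}; see also
\cite{KS}.

Section~\ref{S2} collects the results we quote, and Section~\ref{S3} states the
main theorem. Section~\ref{S4} proves estimates that are uniform over a class of
smooth monotone operators. Section~\ref{S5} contains the iteration and the proof of
the theorem. Section~\ref{S6} treats the long-time behavior of solutions.

\section{Notation and Preliminaries}\label{S2}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $a:b$ for the Frobenius
product, and $\mathbb B(x,r)$ for closed balls. The operators $\nabla,\nabla^2$ act
on the space variable. Filtrations satisfy the usual conditions.

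\subsection{Maximal monotone operators}
We use the following facts from \cite{Brezis}. The solutions of \eqref{det} form a
semigroup $S(t)$ of nonexpansive maps on $\cl\dom A$. The operator $A$ is locally
bounded on $\inte\dom A$. If the interior of a ball $\mathbb B$ meets $\dom A$, then
$A+N_{\mathbb B}$ is maximal monotone, where $N_{\mathbb B}$ is the normal cone. The
Yosida approximations $A_\mu$ are monotone and Lipschitz, with values in the range
of $A$. A monotone operator with values in a closed convex set has a maximal
monotone extension with values in that set (apply \cite[Corollaire 2.1]{Brezis} to
the inverse).

By \cite[Proposition 5.1]{AA} and scaling, a smooth monotone map satisfies
\begin{equation}\label{BV}
 |A|\le 2/r\ \text{ on }\mathbb B(y,r/2)\quad\Longrightarrow\quad
 \int_{\mathbb B(y,r/4)}|\nabla A|\le C_d\,r^{d-2}.
\end{equation}

\begin{theorem}[{\cite{Cepa}; \cite[Theorem 4, Corollaries 6 and 8]{Rascanu}}]\label{sk}
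Suppose $\inte\dom A\ne\emptyset$. Let $x\in\cl\dom A$ and let $w$ be a continuous
path with $w_0=0$. There is a unique continuous pair $(X,K)$ such that $X=x+w-K$
stays in $\cl\dom A$, $K$ has locally bounded variation, $K_0=0$, and
$\langle X_t-y,dK_t-v\,dt\rangle\ge0$ for all $(y,v)\in\gph A$. The map
$\Gamma_A\colon(x,w)\mapsto X$ is nonanticipative and continuous for locally uniform
convergence. Any two such pairs satisfy $\langle X-X',dK-dK'\rangle\ge0$. Moreover,
$\Gamma_{A_\mu}(x,w)\to\Gamma_A(x,w)$ locally uniformly as $\mu\to0$.
\end{theorem}

\subsection{It\^o processes and parabolic equations}
Fix $\nu\in(0,1]$ and put $p:=2d+2$. Let $dZ=b_t\,dt+\varsigma_t\,dB$, where the
singular values of the $d\times d$ matrix $\varsigma_t$ lie in $[\nu/2,2/\nu]$.
Krylov's estimate (\cite{Kry86}; see also \cite[Lemma 3.1]{GM}) gives, for every
stopping time $\theta\le T$ and every Borel function $g$,
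\begin{equation}\label{krylov}
 \E\int_0^\theta|g(t,Z_t)|^2dt\le C(d,\nu,T)\Big(1+\E\int_0^\theta|b_t|\,dt\Big)
 \|g\|^2_{L^p([0,T]\times\R^d)} .
\end{equation}

We also need the interior $L^p$ estimate (see \cite{KryBook} and
\cite[Appendix]{SV}). Let $a_0(t)$ be Borel and symmetric, with eigenvalues in
$[\nu^2,\nu^{-2}]$, and let $|a(t,x)-a_0(t)|\le\eps_0(d,\nu)$. Let $r\le1$, and
suppose $\partial_tv+\frac12a:\nabla^2v+\langle b,\nabla v\rangle=g$ on
$Q=[t_0,t_1+r^2]\times\mathbb B(y,r)$, with $|b|\le1/r$. Then
\begin{equation}\label{CZ}
 \|\nabla^2v\|_{L^p([t_0,t_1]\times\mathbb B(y,r/2))}
 \le C(d,\nu)\big(\|g\|_{L^p(Q)}+r^{-2}\|v\|_{L^p(Q)}\big).
\end{equation}

\section{The SDI Model and its Weak Solutions}\label{S3}
Let $A$ be any maximal monotone operator on $\R^d$. Let $\Pi$ be the orthogonal
projection onto $L:=\operatorname{span}(\dom A-\dom A)$. We use the solutions of
\cite[Definition 3.1]{GPS}, with the stochastic basis as part of the unknown.

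\begin{definition}\label{def}
A \emph{weak solution} of \eqref{SDI} consists of a filtered probability space, an
$\ell$-dimensional Brownian motion $B$ on it, and continuous adapted processes
$(X,Y,M)$ with $Y_0=M_0=0$, such that almost surely:
\begin{enumerate}[label=\alph*)]
\item $X$ stays in $\cl\dom A$, and $M$ is a local martingale with values in $L^\perp$;
\item $Y$ has locally bounded variation, and $\langle X_t-y,dY_t-v\,dt\rangle\ge0$
 for all $(y,v)\in\gph A$;
\item $X_t=X_0-Y_t+M_t+\int_0^tF(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dB_s$ for all $t\ge0$.
\end{enumerate}
\end{definition}
Condition b) extends to continuous paths in $\gph A$, as required in \cite{GPS}, by
approximation with step functions.

\begin{assumption}\label{ass}
The maps $F\colon\R_+\times\R^d\to\R^d$ and
$\sigma\colon\R_+\times\R^d\to\R^{d\times\ell}$ are Borel and locally bounded. Put
$q:=\Pi\sigma\sigma^*\Pi$.
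\begin{enumerate}[label=\alph*)]
\item Each point of $\R_+\times\cl\dom A$ has a neighborhood on which at least one
 of the following holds, uniformly in $t$:
 \begin{itemize}
 \item[(N)] $q$ is continuous in $x$, and $q\ge c\,\Pi$ for some $c>0$;
 \item[(M)] $\sigma$ is Lipschitz in $x$, and
 $\langle F(t,x)-F(t,y),x-y\rangle\le C|x-y|^2$ with each $F(t,\cdot)$ continuous.
 \end{itemize}
\item There is $y_*\in\dom A$ such that, for every $T$,
 $\langle F(t,x),x-y_*\rangle+|\sigma(t,x)|^2\le C_T(1+|x|^2)$ on $[0,T]\times\cl\dom A$.
\end{enumerate}
\end{assumption}
Condition (M) is a local form of the hypotheses of \cite{GPS}. The new case is (N),
which places no regularity condition on $F$.

\begin{theorem}\label{main}
Let $A\colon\R^d\rightrightarrows\R^d$ be maximal monotone and let
Assumption~\ref{ass} hold. For every initial distribution on $\cl\dom A$, the SDI
\eqref{SDI} has a weak solution, and the law of $(X,Y)$ is unique. The process $X$
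is strong Markov.
\end{theorem}

\begin{remark}
The limits of the theorem are visible for $A=0$. Pathwise uniqueness can fail under
(N) \cite{Barlow}. For $d\ge3$, continuity of $q$ cannot be replaced by
measurability \cite{Nad}. Nondegeneracy cannot be dropped from (N), by Girsanov's
example $dX=(|X|^{1/4}\wedge1)\,dB$, $X_0=0$.
\end{remark}

\begin{example}
Let $a>0$ and $\varphi(x)=-a\sum_{i<j}\log(x_j-x_i)$ on
$\{x_1<\dots<x_d,\ \sum_ix_i=0\}$, with $\varphi=\infty$ elsewhere. The domain of
$A=\partial\varphi$ has empty interior and $A$ is unbounded near its relative
boundary, which the process can hit when $a$ is small. Theorem~\ref{main} applies
with any bounded Borel $F$ and any bounded continuous $\sigma(x)$ that is
nondegenerate along the hyperplane.
\end{example}

\section{Estimates for Operators with Values in a Cone}\label{S4}
Localization and smoothing will reduce the theorem to the following setting. Fix
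$\kappa\in(0,1)$, $\nu\in(0,1]$ and $0<\eps\le\nu/4$.
\begin{itemize}
\item The map $A\colon\R^d\to\R^d$ is smooth and monotone, with bounded derivatives
 of all orders $\ge1$. For some unit vector $e$,
 \begin{equation}\label{cone}
  \langle A(x),e\rangle\ge\kappa|A(x)|\qquad\text{for all }x .
 \end{equation}
\item The $d\times d$ matrix $\sigma_0(t)$ is Borel, with singular values in $[\nu,1/\nu]$.
\item The matrix $\sigma_1(t,x)$ is Borel, smooth in $x$ with bounded derivatives,
 and $|\sigma_1(t,x)-\sigma_0(t)|\le\eps$.
\end{itemize}
Constants $c,C$, and the meaning of ``$\eps$ small'', depend only on
$d,\kappa,\nu$ unless indicated. \emph{They never depend on the derivatives of $A$
or $\sigma_1$.} The setting is invariant under translations and parabolic scaling.

A process $Z$ is \emph{admissible} if $dZ=-A(Z)\,dt+\varsigma_t\,dB$, where
$\varsigma$ is progressively measurable and $|\varsigma_t-\sigma_0(t)|\le\eps$. To
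\emph{continue $Z$ with $\sigma_i$} from time $t$ means to keep $Z$ up to $t$ and
then solve the equation with coefficient $\sigma_i$ and the same $B$. The result is
admissible. Estimates for admissible processes also hold conditionally on $\F_t$,
by passing to the regular conditional law of $(Z,B)$.

Let $P^i_{s,t}$ be the transition operators for the coefficient $\sigma_i$. For
$g\in C_b^\infty$, the function $v(t,\cdot)=P^i_{t,T}g$ has bounded space derivatives
and solves $\partial_tv+\frac12\sigma_i\sigma_i^*:\nabla^2v=\langle A,\nabla v\rangle$
for a.e.\ $t$. Hence, for admissible $Z$,
\begin{equation}\label{ito}
 dv(t,Z_t)=\tfrac12(\varsigma_t\varsigma_t^*-\sigma_i\sigma_i^*):\nabla^2v(t,Z_t)\,dt
 +d(\text{martingale}).
\end{equation}

We measure the size of the drift by
\[
 \lambda_h(x):=\frac{|S(h)x-x|}{\sqrt h},\qquad
 \rho(x):=\sup\{r>0:|A|\le1/r\text{ on }\mathbb B(x,r)\}.
\]
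The function $\lambda_h$ is $2h^{-1/2}$-Lipschitz and nonincreasing along the flow.
The function $\rho$ is $1$-Lipschitz (or identically infinite), and plays the role
of the distance to the boundary. The speed $|A(S(t)x)|$ is nonincreasing, and
\eqref{cone} gives
\begin{equation}\label{length}
 \int_0^h|A(S(t)x)|\,dt\le\kappa^{-1}\sqrt h\,\lambda_h(x).
\end{equation}
In particular $|S(t)x-x|\le\kappa^{-1}(1+t)\lambda_1(x)$.

\subsection{Size of the drift}
\begin{lemma}\label{basic}
Let $Z$ be admissible with $Z_0=x$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\E\exp\big(c\sup_{t\le h}|Z_t-S(t)x|^2/h\big)\le2$;
\item $\big\|\int_0^h|A(Z_t)|\,dt\big\|_{L^2(\Omega)}\le C\sqrt h\,(1+\lambda_h(x))$;
\item for all $t\ge0$ and $r>0$,
 $\ \Pb(\rho(Z_t)\le r)\le Cr^{-1}\,\E\int_t^{t+r^2}|A(Z_s)|\,ds$.
\end{enumerate}
\end{lemma}
\begin{proof}
By monotonicity and It\^o's formula, $(h+|Z_t-S(t)x|^2)^{1/2}$ is bounded on $[0,h]$
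by $C\sqrt h$ plus a martingale with quadratic variation at most $Ch$. This gives (a).
Put $m=\int_0^\cdot\varsigma\,dB$. By \eqref{cone},
$\kappa\int_0^h|A(Z)|\le\langle x-Z_h+m_h,e\rangle$, so (b) follows from (a).

For (c), by conditioning and scaling, it suffices to show that $\rho(x)\le1$ implies
$\E\int_0^1|A(Z)|\ge c$. There is $y\in\mathbb B(x,2)$ with $|A(y)|>1/2$. Put
$y'=y+3A(y)/|A(y)|$. For $z\in\mathbb B(y',1)$ we have
$\langle A(z),z-y\rangle\ge\langle A(y),z-y\rangle\ge1$, so $|A(z)|\ge1/4$.

With probability at least $c$, we have $|x+m_t-y'|\le1/2$ for all $t\in[1/2,1]$. This
is the support theorem for uniformly nondegenerate It\^o processes (Girsanov's
theorem with a large bounded drift pointing to $y'$). On this event, either
$\int_0^1|A(Z)|\ge1/2$, or $Z$ stays in $\mathbb B(y',1)$ during $[1/2,1]$. In both
cases $\int_0^1|A(Z)|\ge1/8$.
\end{proof}

Fix an integer $b\ge16/\kappa^2$. The next lemma says that, along the process,
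$\lambda_h$ is bounded on average over the scales $h=b^{-i}$.

\begin{lemma}\label{scales}
There is $c_1>0$ with the following property. If $Z$ is admissible, $Z_0=x$,
$\lambda_1(x)\le\Lambda$ and $t\in[1,N]$, then for all $n\ge0$
\[
 \E\exp\Big(c_1\sum_{i=0}^n\ \sup_{t-b^{-i}\le s\le t}\lambda_{b^{-i}}(Z_s)^2\Big)
 \le C_{N,\Lambda}\,b^{n/2}.
\]
\end{lemma}
\begin{proof}
Let $h_i=b^{-i}$, and choose $i_0\le0$ with $h_{i_0}\le t<h_{i_0-1}$. Put $t_i=t-h_i$
for $i_0\le i\le n$, and $t_{i_0-1}=0$, $t_{n+1}=t$. Define
\[
 \xi_i=h_i^{-1/2}\sup_{t_i\le s\le t_{i+1}}|Z_s-S(s-t_i)Z_{t_i}|,\qquad
 \mu_i=\lambda_{h_i}(Z_{t_i}).
\]
By \eqref{length}, the speed of the orbit of $y$ after time $h/2$ is at most
$2\lambda_h(y)/(\kappa\sqrt h)$. Therefore
$\lambda_{h/b}(S(h-h/b)y)\le\lambda_h(y)/2$, and
\[
 \mu_{i+1}\le\tfrac12\mu_i+2\sqrt b\,\xi_i,\qquad
 \mu_{i_0}\le\lambda_{h_{i_0}}(x)+2\sqrt b\,\xi_{i_0-1}.
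\]
For $s\in[t_i,t]$ we also have
$\lambda_{h_i}(Z_s)\le\mu_i+2\sum_{k=i}^nb^{-(k-i)/2}\xi_k$. By Young's convolution
inequality, the sum in the statement is at most $C_{N,\Lambda}+C\sum_i\xi_i^2$.
Lemma~\ref{basic}(a) and successive conditioning give
$\E\exp(c\sum_i\xi_i^2)\le2^{n-i_0+2}$. Since $2\le\sqrt b$, the claim follows.
\end{proof}

\subsection{Two couplings}
\begin{lemma}\label{coupling}
Let $\eps$ be small.
\begin{enumerate}[label=(\alph*)]
\item $\|P^1_{t,t+h}(x,\cdot)-P^1_{t,t+h}(y,\cdot)\|_{TV}\le C(|x-y|/\sqrt h)^{1/2}$.
\item Let $Z$ be admissible with $Z_0=x$, and let $Z^0$ start from $x$ with
 coefficient $\sigma_0$. For bounded Lipschitz $\phi\ge0$, $t\le2$ and $0<h\le1$,
 \[
  \|\phi(Z_t)\|_{L^{5/3}(\Omega)}\le Ch^{-C\eps^2}\|\phi(Z^0_t)\|_{L^{7/4}(\Omega)}
  +Ch^{1/4}\operatorname{Lip}\phi .
 \]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $D$ be the difference of two solutions started from $x$ and $y$. Until they
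meet, drive them by $dB$ and $(I-2nn^*)dB$, where
$n=\sigma_0^{-1}D/|\sigma_0^{-1}D|$. Afterwards let them coincide. The diffusion
matrix of $D$ is within $2\eps$ of $2\sigma_0nn^*$, and $\sigma_0n$ is parallel to $D$.
So its radial part has norm at least $\nu$, and its transversal part has norm at most
$2\eps$. By monotonicity, the drift of $|D|^{1/2}$ is at most
\[
 (\eps^2-\nu^2/8)|D|^{-3/2}\le-\nu^2|D|^{-3/2}/16 .
\]
We may assume $|x-y|<\sqrt h$. Let $\theta$ be the time needed by $|D|$ to reach $0$
or $\sqrt h$. By optional stopping, $\sqrt h$ is reached first with probability at
most $|x-y|^{1/2}h^{-1/4}$, and $\E\theta\le Ch^{3/4}|x-y|^{1/2}$. Markov's
inequality for $\Pb(\theta>h)$ finishes the proof.

(b) Put $a_s=t+h-s$. On $[0,t]$ solve
\[
 dZ'=-A(Z')\,ds+a_s^{-1}D_s\,ds+\sigma_0\,dB,\qquad Z'_0=x,\qquad D=Z-Z'.
\]
Let $Q=\int_0^t|D_s|^2a_s^{-2}ds$. It\^o's formula for $|D_s|^2/a_s$ and monotonicity give
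\[
 |D_t|^2/h+Q\le\eps^2\log(1+t/h)+\mathcal M_t,
\]
where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle_t\le4\eps^2Q$. Hence
$\E|D_t|^2\le Ch^{1/2}$. The exponential supermartingale of $\mathcal M/(4\eps^2)$
gives $\E e^{Q/(8\eps^2)}\le(1+t/h)^{1/4}$. By Jensen's inequality,
\[
 \E e^{kQ}\le(1+t/h)^{2k\eps^2}\qquad\text{for }0\le k\le1/(8\eps^2).
\]
Let $R$ be the Girsanov density that removes the drift $a_s^{-1}D_s$. For small
$\eps$, Novikov's condition holds and
$\E R^{-20}\le(\E e^{CQ})^{1/2}\le Ch^{-C\eps^2}$. Under $R\,\Pb$, the process $Z'$ has
the law of $Z^0$. H\"older's inequality gives
\[
 \E\phi(Z'_t)^{5/3}\le\big(\E\phi(Z^0_t)^{7/4}\big)^{20/21}(\E R^{-20})^{1/21}.
\]
Finally, $\phi(Z_t)\le\phi(Z_t')+|D_t|\operatorname{Lip}\phi$.
\end{proof}

\subsection{The Hessian along admissible processes}
\begin{proposition}\label{hess}
Let $\eps$ be small. For each $\delta>0$ there is $H_0$ such that the following holds
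for $H\ge H_0$. Let $g\in C_b^\infty$ and $v(t,\cdot)=P^0_{t,H}g$. Define
\[
 \Phi(x,J):=\sup\Big\{\E\int_J|\nabla^2v(t,Z_t)|^{3/2}dt:\ Z\text{ admissible},\ Z_0=x\Big\}.
\]
Let $\mathcal J$ be a family of intervals in $[0,2]$ of common length $\tau\le1$,
covering each point at most $n$ times. Then
\[
 \sum_{J\in\mathcal J}\Phi(x,J)\le C_\delta\,n\,\tau^{-1/20}\,e^{\delta\lambda_1(x)^2}\,
 P^0_{0,H}|g|^{3/2}(x).
\]
\end{proposition}
The function $\Phi(\cdot,J)$ is continuous, because two processes with the same
martingale part do not move apart.

\begin{proof}
Translate so that $x=0$, and write $\lambda=\lambda_1(0)$. Let $Z^0$ start from $0$
with coefficient $\sigma_0$. Let $\eta>0$ be small, to be chosen in terms of $\delta$.
In this proof $C$ may depend on $\eta$, except when it occurs in an exponent. By
Lemma~\ref{basic}(a), admissible processes started from $0$ satisfy
\begin{equation}\label{gauss}
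 \E e^{30\eta|Z_t|^2}\le Ce^{C\eta\lambda^2}\qquad(t\le2).
\end{equation}

\emph{Step 1: growth and energy.}
Two solutions with coefficient $\sigma_0$, started from $y$ and $z$ at time $t$, can be
made to meet by time $H$ by adding to one of them a drift of size $|y-z|/(H-t)$.
Girsanov's theorem and H\"older's inequality give Wang's Harnack inequality
\[
 |v(t,y)|^{3/2}e^{-C|y-z|^2/(H-t)}\le P^0_{t,H}|g|^{3/2}(z).
\]
Take $z=Z^0_t$ with $t\le4$, take expectations, and apply Jensen's inequality. With
$a^{3/2}=P^0_{0,H}|g|^{3/2}(0)$, we get $|v(t,y)|\le Ca\,e^{C(|y|^2+\lambda^2)/H}$.

The Jacobian of the flow with coefficient $\sigma_0$ is a contraction. So the
Bismut--Elworthy--Li formula \cite{EL} gives
$|\nabla v(t,\cdot)|^2\le CP^0_{t,t+1}[v(t+1,\cdot)^2]$. Using Lemma~\ref{basic}(a) and
$|S(1)y|\le|y|+\lambda$, we obtain for large $H$
\[
 |v|+|\nabla v|\le Ca\,e^{\eta\lambda^2}e^{\eta|y|^2}\qquad\text{on }[0,3]\times\R^d .
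\]
The case $a=0$ is trivial. Otherwise, divide $v$ by $Ca\,e^{\eta\lambda^2}$, so that
$|v|+|\nabla v|\le e^{\eta|y|^2}$.

Differentiating the equation of $v$ shows that the drift of $|\nabla v(t,Z_t^0)|^2$ is
$|\nabla^2v\,\sigma_0|^2+2\langle\nabla A\,\nabla v,\nabla v\rangle$. The last term is
nonnegative by monotonicity. With \eqref{gauss}, this gives
\begin{equation}\label{energy}
 \E\int_0^2|\nabla^2v(t,Z^0_t)|^2dt\le Ce^{C\eta\lambda^2}.
\end{equation}

\emph{Step 2: Lipschitz approximation.}
Put $G(t,y)=e^{-2\eta|y|^2}|\nabla^2v(t,y)|$. Let $r\le1$, and let
$\chi\colon\R^d\to[0,1]$ be $(2/r)$-Lipschitz and vanish on $\{\rho<r/2\}$. We claim
that there is a bounded $\phi\ge0$ with
\begin{equation}\label{approx}
 \operatorname{Lip}\phi(t,\cdot)\le Cr^{-12p},\qquad
 \|\chi G-\phi\|_{L^p([0,2]\times\R^d)}\le Cr^2 .
\end{equation}
Take $\phi=\chi e^{-2\eta|y|^2}|\nabla^2v*\varrho_l|$, where $\varrho_l$ is a spatial
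mollifier of radius $l=r^{6p}/8$. The bound on $\nabla v$ gives
$\operatorname{Lip}\phi\le Cl^{-2}$.

Let $\rho(y_0)\ge r/2$ and $E_0=e^{\eta(|y_0|+1)^2}$. Since $|A|\le2/r$ on
$\mathbb B(y_0,r/2)$, the estimate \eqref{CZ} with right-hand side
$\langle A,\nabla v\rangle$ gives
\[
 \|\nabla^2v\|_{L^p([0,5/2]\times\mathbb B(y_0,r/4))}\le CE_0r^{-2}.
\]
For $|z|\le l$, write $\Delta_zf=f(\cdot+z)-f$. By \eqref{BV},
$\|\Delta_zA\|_{L^p(\mathbb B(y_0,r/8))}\le Cr^{-1}l^{1/p}$. The function $\Delta_zv$
solves the equation without drift and with right-hand side
$\langle\Delta_zA,\nabla v(\cdot+z)\rangle+\langle A,\Delta_z\nabla v\rangle$. A second
application of \eqref{CZ} gives
\[
 \|\Delta_z\nabla^2v\|_{L^p([0,2]\times\mathbb B(y_0,r/16))}\le CE_0r^{-3}l^{1/p}.
\]
Average over $z$, multiply by the Gaussian weight, and sum over a maximal
$(r/16)$-separated subset of $\{\rho\ge r/2\}$. We get
$\|\chi G-\phi\|_{L^p}\le Cr^{-4}l^{1/p}\le Cr^2$, which proves \eqref{approx}.

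\emph{Step 3: transfer.}
Fix $J\in\mathcal J$ and an admissible $Z$ with $Z_0=0$. Let $\|\cdot\|_s$ be the $L^s$
norm for the probability measure $\tau^{-1}dt\otimes\Pb$ on $J\times\Omega$. Let
$r\le\tau$. By \eqref{krylov}, Lemma~\ref{basic}(b) and \eqref{approx},
\[
 \|(\chi G-\phi)(Z)\|_2+\|(\chi G-\phi)(Z^0)\|_2\le C(1+\lambda)r .
\]
Apply Lemma~\ref{coupling}(b) to $\phi(t,\cdot)$ with $h^{1/4}=r^{12p+1}$. For $\eps$
small, independently of $\eta$, we have $h^{-C\eps^2}\le r^{-1/40}$. Hence
\begin{equation}\label{transfer}
 \|\chi G(Z)\|_{5/3}\le Cr^{-1/40}\big(\|\chi G(Z^0)\|_{7/4}+(1+\lambda)r\big).
\end{equation}

Use this with $r_k=2^{-k}\tau$ and cutoffs $\chi_k$ that are functions of $\rho$. Take
$\chi_0=1$ on $\{\rho\ge r_0\}$. For $k\ge1$, take $\chi_k=1$ on
$\{r_k\le\rho\le2r_k\}$ and $\chi_k=0$ on $\{\rho>4r_k\}$. By Lemma~\ref{basic}(b,c),
$\|\chi_k(Z^0)\|_{14}^{14}\le C(1+\lambda)2^{-k}$. H\"older's inequality then gives
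\[
 \|\chi_kG(Z^0)\|_{7/4}\le C(1+\lambda)2^{-k/14}\|G(Z^0)\|_2 .
\]
Since $G\le\sum_k\chi_kG$ and $1/40<1/14$, summing \eqref{transfer} yields
\[
 \|G(Z)\|_{5/3}\le C(1+\lambda)\tau^{-1/40}\big(1+\|G(Z^0)\|_2\big).
\]
By Young's inequality, $|\nabla^2v|^{3/2}\le G^{5/3}+e^{30\eta|y|^2}$. So \eqref{gauss} gives
\[
 \Phi(0,J)\le C(1+\lambda)^2e^{C\eta\lambda^2}\tau^{-1/20}
 \Big(\tau+\E\int_J|\nabla^2v(t,Z^0_t)|^2dt\Big).
\]
Sum over $J$, use \eqref{energy}, and undo the normalization. For $\eta$ small enough,
$(1+\lambda)^2e^{C\eta\lambda^2}\le C_\delta e^{\delta\lambda^2}$.
\end{proof}

\section{Existence and Uniqueness in Law}\label{S5}
\subsection{A stability estimate}
We keep the setting of Section~\ref{S4}. The point of the next result is that its
constants do not depend on the smoothness of $A$ or $\sigma_1$.

\begin{proposition}\label{stab}
There are $\eps_*>0$ and an integer $H$, depending only on $d,\kappa,\nu$, such that
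the following holds for $\eps\le\eps_*$. Let $N\ge2$ be an integer, let
$f\in C_b^\infty$ with $|f|\le1$, and put $u(t,\cdot)=P^1_{t,N+H}f$. Let $X$ be admissible
with coefficient $\varsigma$, $X_0=x$ and $\lambda_1(x)\le\Lambda$. Then, for
$\tau=(H+1)^{-j}$ with $j\ge0$,
\[
 |\E u(N,X_N)-\E u(1,X_1)|\le C_{N,\Lambda}\,\tau^{1/30}
 +C_{N,\tau}\Big(\E\int_0^N|\varsigma_t-\sigma_1(t,X_t)|^2dt\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}
Put $\delta=c_1/22$. Fix $H\ge\max\{2,H_0(\delta)\}$ such that $H+1$ is a power of $b$.
Let $\tau_j=(H+1)^{-j}$, and let $\mathcal I_j$ be the partition of $[1,N)$ into intervals
of length $\tau_j$. For $I\in\mathcal I_j$, let $t_I$ be its left endpoint and
$T_I=t_I+H\tau_j$. For $i\le j$, let $I_i\in\mathcal I_i$ be the interval containing $I$.
Define the $\F_{t_I}$-measurable weight
\[
 W_I=\exp\Big(-\delta\sum_{i=0}^j\lambda_{\tau_i}(X_{t_{I_i}})^2\Big).
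\]
Let $\mathcal Z_I$ be the set of admissible processes, driven by $B$, that agree with $X$
on $[0,t_I]$. We measure how far $u$ is from being a martingale along them by
\[
 \alpha(I)=\sup\ \E\Big[W_I\,\big|\E[u(t_2,Z_{t_2})\mid\F_{t_1}]-u(t_1,Z_{t_1})\big|^{3/2}\Big],
 \qquad \beta_j=\Big(\sum_{I\in\mathcal I_j}\alpha(I)\Big)^{2/3}.
\]
The supremum is over $Z\in\mathcal Z_I$ and $t_I\le t_1\le t_2\le T_I$. Put
$\beta_{-1}=N^{2/3}$, so that $\beta_0\le2\beta_{-1}$.

\emph{Step 1: frozen approximations.}
Let $v_I(t,\cdot)=P^0_{t,T_I}u(T_I,\cdot)$. Continuing $Z$ with $\sigma_0$ from time $t$
shows that
\begin{equation}\label{uv}
 \E\big[W_I|(u-v_I)(t,Z_t)|^{3/2}\big]\le\alpha(I)\qquad
 (Z\in\mathcal Z_I,\ t_I\le t\le T_I).
\end{equation}
For $J\in\mathcal I_i$, put $V_J=v_J-v_{J_{i-1}}$ if $i\ge1$, and $V_J=v_J$ if $i=0$. Then
$V_J(t,\cdot)=P^0_{t,T_J}g_J$. Here $g_J=(u-v_{J_{i-1}})(T_J,\cdot)$ if $i\ge1$, and
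$|g_J|\le1$ if $i=0$. Apply \eqref{uv} on $J_{i-1}$, at time $T_J$, to $X$ continued with
$\sigma_0$ from $t_J$. This gives
\begin{equation}\label{amp}
 \sum_{J\in\mathcal I_i}\E\Big[W_J\,e^{\delta\lambda_{\tau_i}(X_{t_J})^2}\,
 P^0_{t_J,T_J}|g_J|^{3/2}(X_{t_J})\Big]\le C\beta_{i-1}^{3/2}.
\end{equation}

For $I\in\mathcal I_j$ and $i<j$, put $\hat I=[t_I,T_I+\tau_j]=[t_I,t_I+\tau_{j-1}]$ and
\[
 \gamma_i(I)=\sup_{Z\in\mathcal Z_I}\E\Big[W_I\int_{\hat I}|\nabla^2V_{I_i}(t,Z_t)|^{3/2}dt\Big].
\]
For $J\in\mathcal I_i$, the intervals $\hat I$ with $I\subset J$ lie in $[t_J,t_J+2\tau_i]$ and
overlap at most $H+2$ times. Use $W_I\le W_J$, condition on $\F_{t_J}$, and apply
Proposition~\ref{hess} with time unit $\tau_i$. The scaling contributes the factor
$\tau_i^{-1/2}$. With \eqref{amp}, we obtain
\begin{equation}\label{gam}
 \sum_{I\in\mathcal I_j}\gamma_i(I)\le C\tau_i^{-1/2}(\tau_i/\tau_j)^{1/20}\beta_{i-1}^{3/2}.
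\end{equation}

\emph{Step 2: the recursion.}
Let $j\ge1$, $I\in\mathcal I_j$, $Z\in\mathcal Z_I$ and $t_I\le t_1\le t_2\le T_I$. Put
$t_3=T_I+\tau_j$. For $k=1,2$, let $Z^k\in\mathcal Z_I$ be $Z$ continued with $\sigma_1$ from
$t_k$. Then
\[
 \E[u(t_2,Z_{t_2})\mid\F_{t_1}]-u(t_1,Z_{t_1})
 =\E[u(t_3,Z^2_{t_3})-u(t_3,Z^1_{t_3})\mid\F_{t_1}].
\]
On the right, write $u=v+(u-v)$ with $v=v_{I_{j-1}}=\sum_{i<j}V_{I_i}$. By \eqref{ito}, the
contribution of $v$ is at most
\[
 C\eps\sum_{k=1,2}\E\Big[\int_{\hat I}|\nabla^2v(t,Z^k_t)|\,dt\Bigm|\F_{t_1}\Big]
\]
in absolute value.

By monotonicity, $\E[|Z^1_{t_2}-Z^2_{t_2}|^2\mid\F_{t_1}]\le4\eps^2H\tau_j$. Since
$t_3-t_2\ge\tau_j$, Lemma~\ref{coupling}(a) shows that the conditional laws of $Z^1_{t_3}$
and $Z^2_{t_3}$ are within $C\eps^{1/2}$ in total variation. By H\"older's inequality, the
contribution of $u-v$ is at most
\[
 C\eps^{1/6}\Big(\sum_{k=1,2}\E\big[|(u-v)(t_3,Z^k_{t_3})|^{3/2}\mid\F_{t_1}\big]\Big)^{2/3}.
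\]

Take norms in $L^{3/2}(W_I\,d\Pb)$. Use \eqref{uv} on $I_{j-1}$, and H\"older's inequality in
time. We get
\[
 \alpha(I)^{2/3}\le C\eps^{1/6}\alpha(I_{j-1})^{2/3}
 +C\eps\,\tau_j^{1/3}\sum_{i<j}\gamma_i(I)^{2/3}.
\]
Minkowski's inequality in $\ell^{3/2}(\mathcal I_j)$ and \eqref{gam} now give
\[
 \beta_j\le C\eps^{1/6}\sum_{i=-1}^{j-1}(\tau_j/\tau_i)^{3/10}\beta_i .
\]
By induction, $\tau_j^{-3/10}\beta_j\le C_N(1+C\eps^{1/6})^j$. Choose $\eps_*$ so small that
$1+C\eps_*^{1/6}\le(H+1)^{1/30}$. Then
\begin{equation}\label{beta}
 \beta_j\le C_N\,\tau_j^{4/15}.
\end{equation}

\emph{Step 3: the boundary layer.}
Fix $j$, and put $\tau=\tau_j$ and $r=\tau^{2/5}$. For $I\in\mathcal I_j$ let
\[
 D_I=\E[u(t_I+\tau,X_{t_I+\tau})\mid\F_{t_I}]-u(t_I,X_{t_I}),\qquad
 O_I=\{\rho(X_{t_I})\le r\}.
\]
We must bound $|\sum_I\E D_I|$. Lemma~\ref{basic}(b,c) gives
\[
 \sum_I\Pb(O_I)\le C_{N,\Lambda}\,r/\tau=C_{N,\Lambda}\,\tau^{-3/5}.
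\]
Since $t_{I_i}\in[t_I-\tau_i,t_I]$, Lemma~\ref{scales} gives
$\E W_I^{-22}\le C_{N,\Lambda}\tau^{-1/2}$. Also
$W_I^{-2}\le\tau^{-1/10}+\tau W_I^{-22}$. Hence
$\sum_I\E[W_I^{-2}\one_{O_I}]\le C_{N,\Lambda}\tau^{-7/10}$. By H\"older's inequality and
\eqref{beta},
\[
 \sum_I\E[\one_{O_I}|D_I|]\le\beta_j\Big(\sum_I\E[W_I^{-2}\one_{O_I}]\Big)^{1/3}
 \le C_{N,\Lambda}\,\tau^{4/15-7/30}=C_{N,\Lambda}\,\tau^{1/30}.
\]

\emph{Step 4: the interior.}
Outside $O_I$, we have $|A|\le1/r$ on $\mathbb B(X_{t_I},r)$. Let $\theta$ be the minimum of
$t_I+\tau$ and the first exit time of $X$ from $\mathbb B(X_{t_I},r/2)$ after $t_I$. Up to
$\theta$, the drift moves $X$ by at most $\tau/r=\tau^{3/5}$. The exponential martingale
inequality therefore gives $\Pb(\theta<t_I+\tau\mid\F_{t_I})\le C\tau^2$.

By \eqref{CZ}, $|u|\le1$ and \eqref{krylov}, we have
$\E[\int_{t_I}^\theta|\nabla^2u(t,X_t)|^2dt\mid\F_{t_I}]\le C_\tau$ outside $O_I$. Apply
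\eqref{ito} up to $\theta$, and then the Cauchy--Schwarz inequality:
\[
 \E[\one_{O_I^c}|D_I|]\le C\tau^2
 +C_\tau\Big(\E\int_I|\varsigma_t-\sigma_1(t,X_t)|^2dt\Big)^{1/2}.
\]
Summing over $I$ completes the proof.
\end{proof}

\subsection{The model problem}
We return to multivalued operators. Suppose $\inte\dom A\ne\emptyset$. A \emph{solution
law} for $(A,F,q)$ from $(s,x)$ is the law of a continuous path $(w_t)_{t\ge s}$ with
$w_s=0$ such that, with $X=\Gamma_A(x,w)$, the process $w-\int_s^\cdot F(t,X_t)\,dt$ is a
local martingale with covariation $\int_s^\cdot q(t,X_t)\,dt$. By Theorem~\ref{sk} and
martingale representation, solution laws correspond to laws of weak solutions, through
$Y=x+w-X$. We call $(A,F,q)$ \emph{well posed} if there is exactly one solution law from
each $(s,x)\in\R_+\times\cl\dom A$.

\begin{proposition}\label{model}
Let $A$ be maximal monotone with $\inte\dom A\neq\emptyset$ and with values in the cone
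$\{v:\langle v,e\rangle\ge\kappa|v|\}$. Let $F$ be bounded and Borel. Let $\sigma$ be Borel
and continuous in $x$, with $|\sigma(t,x)-\sigma_0(t)|\le\eps_*$ for some $\sigma_0$ as in
Section~\ref{S4}. Then $(A,F,\sigma\sigma^*)$ is well posed.
\end{proposition}
\begin{proof}
By Girsanov's theorem we may take $F=0$, and by a time shift $s=0$. The Euler
approximations
\[
 dw^n_t=\sigma\big(t,\Gamma_A(x,w^n)_{\lfloor nt\rfloor/n}\big)\,dB_t
\]
are tight. Each limit is a solution law, by the continuity of $\Gamma_A$ and of
$\sigma(t,\cdot)$.

For uniqueness, let $A^n$ be a mollification of $A_{1/n}$ with $|A^n-A_{1/n}|\le1/n$. Let
$\sigma_1^n$ be the mollification of $\sigma$ in $x$ at radius $1/n$. These data belong to
the setting of Section~\ref{S4}. Fix $T>0$ and $f\in C_c^\infty$ with $|f|\le1$. Let $u^n$
solve the backward equation for $(A^n,\sigma^n_1)$ with $u^n(T,\cdot)=f$.

Let $X$ be any solution, and $w=\int_0^\cdot\sigma(t,X_t)\,dB$. The process
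$X^n=\Gamma_{A^n}(x,w)$ is admissible for $A^n$. By monotonicity and Theorem~\ref{sk},
$X^n\to X$ locally uniformly. Therefore
\[
 \E\int_0^T|\sigma(t,X_t)-\sigma_1^n(t,X^n_t)|^2dt\longrightarrow0 .
\]
Fix $N$ and put $h=T/(N+H)$. The numbers $\lambda_h(x)$, computed for $A^n$, are bounded in
$n$, by Theorem~\ref{sk} with $w=0$. Apply Proposition~\ref{stab} with time unit $h$. Letting
$n\to\infty$ and then $j\to\infty$, we obtain
\[
 \E u^n(Nh,X^n_{Nh})-\E u^n(h,X^n_h)\longrightarrow0 .
\]

It remains to treat the two end intervals. If $X^n$ is continued with $\sigma_1^n$ for a
time $t$, the result is within $C\sqrt t$ of $X^n$ in $L^2$. Using this from time $0$,
together with Lemma~\ref{coupling}(a), and then from time $Nh$, we get
\[
 |\E u^n(h,X^n_h)-u^n(0,x)|\le CN^{-1/4},\qquad
 |\E f(X^n_T)-\E u^n(Nh,X^n_{Nh})|\le C\sqrt{h}\,\operatorname{Lip}f .
\]
Letting $N\to\infty$, we conclude that
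\[
 \E f(X_T)=\lim_{n\to\infty}u^n(0,x).
\]
The right-hand side does not depend on the solution. By conditioning,
$\E[f(X_T)\mid\F_t]=\lim_nu^n(t,X_t)$. So all solutions are Markov with the same transition
function, and the law of $X$ is unique.

Finally, $K=x+w-X$ is continuous, and its variation on $[0,T]$ is in $L^2$ by
Lemma~\ref{basic}(b) and Fatou's lemma. Along partitions of $[0,T]$ with vanishing mesh we
thus have $\E\sum_i|K_{t_{i+1}}-K_{t_i}|^2\to0$. Hence
\[
 w_T=\lim\sum_i\big(X_{t_{i+1}}-\E[X_{t_{i+1}}\mid\F_{t_i}]\big)\qquad\text{in }L^2 .
\]
These sums are the same functions of $X$ for every solution. So the law of $w$ is unique.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
\emph{Step 1: reduction to nonempty interior.}
This step is taken from the proof of \cite[Theorem 3.2]{GPS}. Translate so that
$0\in\dom A$. The operator $\Pi A|_L$ is maximal monotone on $L$, and its domain has
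nonempty interior in $L$. A continuous local martingale of bounded variation is constant.
So $(X,Y,M)$ is a solution if and only if $(X,\Pi Y,0)$ solves the SDI on $L$ with data
$(\Pi A|_L,\Pi F,\Pi\sigma)$, and
\[
 (I-\Pi)Y_t=\int_0^t(I-\Pi)F(s,X_s)\,ds,\qquad M_t=-\int_0^t(I-\Pi)\sigma(s,X_s)\,dB_s .
\]
The case $L=\{0\}$ is trivial. We may therefore assume $\inte\dom A\neq\emptyset$.

\emph{Step 2: local models.}
Fix $(t_0,z)\in\R_+\times\cl\dom A$. We construct a well-posed problem that coincides with
ours until $(t,X_t)$ leaves a neighborhood of $(t_0,z)$.

Under (M), multiply $F$ and $\sigma$ by a smooth cutoff. The new coefficients are bounded
and satisfy (M) globally. The problem is then well posed, by \cite[Theorem 3.2]{GPS} and the
Yamada--Watanabe theorem. Condition f) of that theorem holds because translations are
continuous in $L^1_{\rm loc}(\R_+;C(\mathbb B))$ for every ball $\mathbb B$.

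Under (N), choose a ball $\mathbb B(y_0,2r_0)\subset\inte\dom A$ with $y_0\ne z$, and put
$\mathbb B=\mathbb B(z,r_0)$. Let $(x,v)\in\gph A$ with $x\in\mathbb B$ and $v\ne0$.
Monotonicity between $x$ and $y_0+2r_0v/|v|$ gives
\[
 \langle v,z-y_0\rangle\ge r_0|v|-C .
\]
So there are $\kappa\in(0,1)$ and $C'\ge0$ such that $\langle v,e\rangle\ge\kappa|v|-C'$ on
$A(\mathbb B)$, where $e=(z-y_0)/|z-y_0|$. With $k=C'/(1-\kappa)$, the restriction of $A+ke$
to $\mathbb B$ takes values in the cone $\{\langle v,e\rangle\ge\kappa|v|\}$. Let $\tilde A$
be a maximal monotone extension of this restriction with values in the cone, and put
$\hat A=\tilde A-ke$. Its domain has nonempty interior.

Since $A+N_{\mathbb B}$ is maximal, $\hat A+N_{\mathbb B}=A+N_{\mathbb B}$. A solution of the
problem of Theorem~\ref{sk} for $A$ or for $\hat A$ also solves it for this sum, as long as it
stays in $\mathbb B$. So $\Gamma_A$ and $\Gamma_{\hat A}$ agree up to the exit time from
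$\inte\mathbb B$.

Near $(t_0,z)$, the singular values of $q^{1/2}$ lie in some interval $[\nu,1/\nu]$. Let $\pi$
be the projection onto a closed cylinder around $(t_0,z)$. Put
$\hat\sigma=q^{1/2}\circ\pi$, $\hat F=F\circ\pi$ and $\sigma_0(t)=\hat\sigma(t,z)$. If the
cylinder is small, then $|\hat\sigma-\sigma_0|\le\eps_*(d,\kappa,\nu)$. By
Proposition~\ref{model}, $(\tilde A,\hat F+ke,\hat\sigma^2)$ is well posed. Hence so is
$(\hat A,\hat F,\hat\sigma^2)$.

\emph{Step 3: patching.}
This is the localization procedure of \cite[Chapter 6]{SV}. Solution laws are stable under
conditioning and concatenation at stopping times, and those of a well-posed problem depend
measurably on the starting point. Using a locally finite cover, assign to each $(t,x)$, in a
Borel way, a local model and a radius $a(t,x)>0$. We require that $a$ be bounded below on
compact sets, and that the model coincide with our problem on $[t,t+a]\times\mathbb B(x,a)$.
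Let $\theta_0$ be the initial time. Let $\theta_{n+1}$ be the first time at which $t-\theta_n$
or $|X_t-X_{\theta_n}|$ reaches $a(\theta_n,X_{\theta_n})$.

Take any solution, condition on the past at $\theta_n$, and continue it after $\theta_{n+1}$
with the current local model. The result solves that model. By induction, the law up to each
$\theta_n$ is unique. Conversely, concatenating the model laws produces a solution on
$[\theta_0,\theta_\infty)$, where $\theta_\infty=\lim_n\theta_n$.

Let $v_*\in A(y_*)$. By Assumption~\ref{ass}\,b) and
$\langle X-y_*,dY-v_*dt\rangle\ge0$, the process $e^{-Ct}(1+|X_t-y_*|^2)$ is a nonnegative
local supermartingale before $T\wedge\theta_\infty$, for some $C=C(T)$. So $X$ is almost
surely bounded on $\{\theta_\infty<\infty\}$. On this event $w$ has a limit at
$\theta_\infty$, and therefore so does $X=\Gamma_A(x,w)$. This contradicts the definition of
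the $\theta_n$. Hence $\theta_\infty=\infty$ almost surely, and $(A,F,q)$ is well posed.

General initial distributions are handled by conditioning on $X_0$. The strong Markov property
follows from uniqueness and conditioning at stopping times. \qed

\section{Long-Time Behavior}\label{S6}
The almost sure conclusions of \cite[Theorems 4.1 and 4.2]{GPS} extend to the solutions of
Theorem~\ref{main}, and follow from a more precise statement. We use the notion of
almost-orbit, due to Miyadera and Kobayasi \cite{MK}. Put $\mathcal S=A^{-1}(0)$.

\begin{theorem}
Let $\mathcal S\ne\emptyset$ and let $X$ be a weak solution of \eqref{SDI}. Put
$g_t=|\Pi F(t,X_t)|+|\Pi\sigma(t,X_t)|^2$. Almost surely on the event
$\Omega_0=\{\int_0^\infty g_t\,dt<\infty\}$, there is $z\in\cl\dom A$ such that
\[
 \lim_{t\to\infty}|X_t-S(t)z|=0 .
\]
Consequently, almost surely on $\Omega_0$, the distance $|X_t-x^\star|$ converges for every
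$x^\star\in\mathcal S$, and $\frac1t\int_0^tX_s\,ds$ converges to a point of $\mathcal S$. If
every solution of \eqref{det} converges, then so does $X_t$.
\end{theorem}
\begin{proof}
Reduce to $L$ as above. Put $\Delta_t=\sup_{s\ge t}|X_s-S(s-t)X_t|$. Nonexpansiveness gives
$\Delta_{t'}\le2\Delta_t$ for $t'\ge t$. For $\delta\in(0,1)$, let
$U_s=(\delta^2+|X_s-S(s-t)X_t|^2)^{1/2}$, stopped when $\int_t^sg$ reaches $\delta^2$. By It\^o's
formula, Theorem~\ref{sk} and Doob's inequality,
\[
 \E\sup_sU_s\le\delta+\delta^2+\delta/2+2\delta\le5\delta .
\]
Thus $\Pb(\Delta_t>\sqrt\delta,\ \int_t^\infty g<\delta^2)\le5\sqrt\delta$. Letting
$t\to\infty$ and then $\delta\to0$ gives $\inf_t\Delta_t=0$ almost surely on $\Omega_0$. Hence
$\Delta_t\to0$.

Fix such a path. It is bounded, because the orbits of $S$ are bounded. Let $\mathcal C$ be its
set of cluster points at infinity. If $X_{t_k}\to y$, then every cluster point $y'$ of
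$(X_{t_k-n})_k$ satisfies $S(n)y'=y$. So we can choose $z_n\in\mathcal C$ such that $S(n)z_n$ is
a point of $\mathcal C$ nearest to $X_n$. For a cluster point $z$ of $(z_n)$,
\[
 \limsup_{t\to\infty}|X_t-S(t)z|\le\Delta_n+\operatorname{dist}(X_n,\mathcal C)+|z_n-z| .
\]
The right-hand side tends to $0$ along a subsequence. The remaining claims follow from the
corresponding properties of $S(t)z$, the convergence of averages being the ergodic theorem of
Baillon and Br\'ezis \cite{BB}.
\end{proof}

\section{Conclusions}
A continuous covariance that is nondegenerate along the domain, together with a measurable
drift, determines the law of an SDI for every maximal monotone operator on $\R^d$. The proof
needs no description of the boundary. It uses monotonicity, and the fact that locally, after
adding a constant, the operator takes values in a pointed cone.

We leave open whether continuity of the covariance can be relaxed to vanishing mean
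oscillation for a general operator. The obstacle in our argument is Lemma~\ref{coupling}(b),
which needs the diffusion coefficient to stay close to the same frozen matrix at all finer
scales.

\end{document}
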